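# A Short Proof of Convergence Rates for Spectral Series Conditional Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral series estimator of Izbicki and Lee (2016) expands a conditional density $f(z|x)$ in $I$ fixed functions of $z$ and $J$ eigenvectors of a diffusion matrix built from the covariates. Their main theorem gives rates of convergence governed by the dimension $p$ of the manifold that carries the covariates. We give a short proof in which no eigenvector is compared with a population eigenfunction. The spectral estimates require only that the sample fill the cells of one partition in roughly the right proportions. A single argument covers supervised and semi-supervised learning, and it needs neither an eigengap nor a smooth design density. For bandwidth $\epsilon$ and $J\le c\,\epsilon^{-p/2}$ it gives the sharper bound $O(J^{-2/p})+O(I^{-2\beta})+O_P(IJ/n)$, where $\beta$ is the smoothness in $z$. In particular, the rate originally obtained with infinitely many unlabeled observations can be attained with none.

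## 1 Introduction

Many prediction problems call for the whole distribution of a response $Z$ given covariates $x\in\mathbb R^d$. The colors of a galaxy, for instance, may be compatible with two very different redshifts, and the conditional mean then describes neither. When $d$ is large, nonparametric estimation of $f(z|x)$ requires additional structure. Izbicki and Lee (2016) exploit low intrinsic dimension by using the eigenvectors of a kernel matrix as a basis in $x$. On a $p$-dimensional manifold they obtain a rate $n^{-1/O(p^2)}$, which improves to $n^{-1/O(p)}$ with unlimited unlabeled data. Their analysis assumes simple eigenvalues and requires accurate estimates of the eigenfunctions, and they suggest that the first rate may be pessimistic for this reason.

Later work on regression supports that suggestion. Green, Balakrishnan and Tibshirani (2023), the closest precursor of this paper, avoid eigenvector convergence by bounding the bias with the ratio of a graph energy to a graph eigenvalue. On manifolds, their eigenvalue bounds draw on the spectral convergence theory of García Trillos et al. (2020) and Calder and García Trillos (2022). Shi, Balasubramanian and Polonik (2023) treat weighted Laplacians, and Rosa and Rousseau (2024) treat Hölder classes and unlabeled data, up to logarithmic factors. These results measure error at the sample points. The theorem of Izbicki and Lee concerns error at a new point, where the eigenvectors are evaluated by the Nyström formula.

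We ask two questions. (i) Can their theorem be proved without any spectral convergence theory? (ii) Does the faster rate need unlabeled data?

The answers are yes and no, respectively, and the proof has three parts.

(i) *The eigenvalues are needed only up to constant factors.* Two traces show that the retained eigenvalues stay away from 0. Smoothing with the cube of the Gaussian kernel shows that the discarded ones are far enough from 1.

(ii) *The Nyström formula is an average followed by division by an eigenvalue.* Jensen's inequality therefore carries bounds from the sample to the manifold.

(iii) *The labeled points are a random subset of all the points.* One variance calculation therefore serves for any amount of unlabeled data.

Several ideas are borrowed. The energy-to-eigenvalue bound is that of Green et al. Bounding graph eigenvalues by smoothing and counting dimensions is the method of Burago, Ivanov and Kurylev (2014); Cheng and Wu (2022) apply it to Gaussian weights using the heat kernel. That coarse comparisons of mass suffice for coarse spectral estimates is a theme of Burago, Ivanov and Kurylev (2019) and Divol (2026). The link between eigenvalue size and stability of the Nyström formula appears in Coifman and Lafon (2006). Our contribution is the short route from these ideas to the out-of-sample bound. Beyond elementary probability, the proof quotes only Weyl's law and a pointwise inequality for Sobolev functions.

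Sec. 2 defines the estimator, Sec. 3 states the results, and Sec. 4 concludes. The proofs are in the appendix.

## 2 Methodology

Let $(Z_k,X_k)$, $k\le n$, be i.i.d. with $Z_k\in[0,1]$ and $X_k\sim P$, where $P$ has support $\mathcal X\subset\mathbb R^d$. Let $X_{n+1},\dots,X_{n+m}$ be further independent draws from $P$, with $m=0$ allowed. Put $N=n+m$, and let $Q$ be the empirical distribution of all $N$ covariates.

**The diffusion basis.** Let $K(x,y)=\exp(-|x-y|^2/4\epsilon)$ and $w(x)=1/\int K(x,y)\,dQ(y)$. The renormalized kernel is $K^*(x,y)=w(x)K(x,y)w(y)$. For $x\in\mathcal X$ define

$$q(x)=\int K^*(x,y)\,dQ(y),\qquad a(x,y)=\frac{K^*(x,y)}{q(x)},\qquad s(x)=\frac{q(x)}{\int q\,dQ},$$

and

$$Au(x)=\int a(x,y)u(y)\,dQ(y).$$

Thus $Au(x)$ is a weighted average of the values of $u$ on the sample. On functions of the sample points, $A$ is a Markov matrix that is self-adjoint for

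$$\langle u,v\rangle=\int uv\,s\,dQ.$$

It is positive definite when the points are distinct, which is almost surely the case under Assumption 1 below. Let $1=\hat\lambda_1\ge\dots\ge\hat\lambda_N>0$ be its eigenvalues. Let $\hat\psi_1,\dots,\hat\psi_N$ be corresponding orthonormal eigenvectors, chosen by a measurable rule that depends only on $Q$. The Nyström formula $\hat\psi_j=A\hat\psi_j/\hat\lambda_j$ extends them to $\mathcal X$.

**The estimator and its loss.** Given an orthonormal basis $(\phi_i)$ of $L^2[0,1]$, set

$$\hat f_{I,J}(z|x)=\sum_{i\le I}\sum_{j\le J}\hat\beta_{i,j}\,\phi_i(z)\hat\psi_j(x),\qquad \hat\beta_{i,j}=\frac1n\sum_{k\le n}\phi_i(Z_k)\hat\psi_j(X_k)s(X_k).$$

The loss is

$$L(\hat f,f)=\iint\big(\hat f(z|x)-f(z|x)\big)^2\,dP(x)\,dz.$$

*Remarks.*

1. Izbicki and Lee place the details of the diffusion operator and their regularity conditions in a separate supplement, which we have not seen. We follow the construction in their companion paper (Lee and Izbicki, 2016, Secs. 2.3–2.4), and we state every condition that we use.

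2. The proof uses only that the ratios $w(x)/w(y)$ are bounded. It applies unchanged to $w=1$ and to the population weight $w=1/p_\epsilon$, where $p_\epsilon(x)=\int K(x,y)\,dP(y)$.

## 3 Theory

Write $\|\cdot\|_P$ for the norm of $L^2(P)$, and let

$$g_i(x)=\int_0^1 f(z|x)\phi_i(z)\,dz=\mathbb E[\phi_i(Z)\mid X=x].$$

We make four assumptions.

**Assumption 1** (Design). *$\mathcal X$ is a compact smooth submanifold of $\mathbb R^d$ of dimension $p\ge1$, possibly disconnected and possibly with boundary. The density of $P$ with respect to volume is bounded away from $0$ and $\infty$.*

**Assumption 2** (Bounded basis). *$\sup_{i,z}|\phi_i(z)|<\infty$.*

**Assumption 3** (Smoothness in $z$). *$\sum_i i^{2\beta}\|g_i\|_P^2<\infty$, where $\beta>1/2$.*

**Assumption 4** (Smoothness in $x$). *Each $f(z|\cdot)$ lies in the Sobolev space $H^1(\mathcal X)$, and $\int_0^1\|\nabla f(z|\cdot)\|_P^2\,dz<\infty$.*

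Assumption 1 is the manifold hypothesis together with the regularity condition (A1) of the companion paper. Assumptions 2, 3 and 4 follow from Assumptions 2, 4 and 5 of Izbicki and Lee, respectively. Their Assumption 5 integrates against the limit $S$ of the measures $p_\epsilon\,dP/\int p_\epsilon\,dP$. This limit is comparable to $P$, because $p_\epsilon\asymp\epsilon^{p/2}$ uniformly (Lemma 1). We do not need their assumption of simple eigenvalues.

**Theorem 1.** *Suppose that Assumptions 1–4 hold, and let $N\to\infty$ with $\epsilon\to0$ and $N\epsilon^{p/2}/\log N\to\infty$. There are constants $c_0,C>0$ and an event determined by $Q$, of probability tending to one, on which the following hold for all $n\le N$ and all $I$. Here $J_0=\lfloor c_0\epsilon^{-p/2}\rfloor$, and $V=V_{n,I,J}$ is a nonnegative random variable.*

*(a) If $J\le J_0$, then*

$$L(\hat f_{I,J},f)\le C\big(J^{-2/p}+I^{-2\beta}\big)+V,\qquad \mathbb E[V\mid Q]\le C\,\frac{IJ}{n}.$$

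*(b) If $J_0<J\le N$, then, with $H_J=\sum_{j\le J}\|\hat\psi_j\|_P^2$,*

$$L(\hat f_{I,J},f)\le C\big(\epsilon H_J+I^{-2\beta}\big)+V,\qquad \mathbb E[V\mid Q]\le C\,\frac{IH_J}{n}.$$

The theorem of Izbicki and Lee follows by substitution. As in Sec. 3.3 of the companion paper, the bandwidth is set by the number of points from which the basis is computed.

**Corollary 1** (Izbicki and Lee, 2016, Theorem 1). *Suppose that Assumptions 1–4 hold and $\epsilon\asymp N^{-2/(p+4)}$.*

*(a) Let $m=0$. For all $I$ and all $J\le J_0\asymp n^{p/(p+4)}$,*

$$L(\hat f_{I,J},f)=O(J^{-2/p})+O(I^{-2\beta})+IJ^{2(1-1/p)}\,O_P\Big(\big(\tfrac{\log n}{n}\big)^{\frac2{p+4}}\Big).\tag{1}$$

*If $p\ge2$, this also holds for all larger $J$ such that $H_J=O_P(J)$.*

*(b) Let $m=0$ and $D=(p+4)(1+2\beta p)$. For $I\asymp n^{2/D}$ and $J\asymp n^{2\beta p/D}$, the loss is $O_P(n^{-4\beta/D})$.*

*(c) As $m\to\infty$, and in fact as soon as $N$ exceeds a constant multiple of $J^{(p+4)/p}$,*

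$$L(\hat f_{I,J},f)=O(J^{-2/p})+O(I^{-2\beta})+IJ\,O_P(1/n).$$

*For $I\asymp n^{1/(2\beta+1+p\beta)}$ and $J\asymp n^{p\beta/(2\beta+1+p\beta)}$, the loss is $O_P\big(n^{-2\beta/(2\beta+1+p\beta)}\big)$.*

A smaller bandwidth makes the unlabeled data unnecessary.

**Corollary 2.** *Suppose that Assumptions 1–4 hold, $m=0$ and $\epsilon\asymp n^{-2/(p+2)}$. With the cutoffs of Corollary 1(c), the loss is again $O_P\big(n^{-2\beta/(2\beta+1+p\beta)}\big)$.*

For $\beta=1$ this is $n^{-2/(p+3)}$, the usual minimax rate for one derivative in $p+1$ dimensions.

The original statement of (1) gives no explicit range for $J$. All the rates above use only $J\le J_0$. For $p\ge2$ and $J>J_0$ the rate in (1) diverges, but we still recover the bound when $H_J=O_P(J)$. This condition holds if the estimated eigenfunctions have uniformly bounded mean squared errors, which is how we understand the regularity condition (A4) of the companion paper. For $p=1$ and $J>J_0$ we prove only Theorem 1(b). Some restriction is unavoidable there: Appendix A.6 shows that, under Assumptions 1–4, (1) can fail for $p=1$ and $J=n$.

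## 4 Conclusions

The spectral series estimator adapts to intrinsic dimension whether or not its individual eigenvectors converge. It is enough that the retained eigenvalues are not too small and the discarded ones not too large. Both facts follow from cell counts that are correct within a factor of two. The resulting bound has no term for estimating the basis, which is why unlabeled data do not change the rate.

## Appendix

We write $h=\sqrt\epsilon$. The constants in $\lesssim$ and $\asymp$ may depend on $\mathcal X$, $P$, $f$ and $(\phi_i)$, but not on $n$, $m$, $\epsilon$, $I$ or $J$. Balls $B(x,r)$ are closed and Euclidean, and $N$ is taken large.

### A.1 Preliminaries

Assumption 1 gives $P(B(x,r))\asymp r^p$ for $x\in\mathcal X$ and $0<r\le1$. We use two classical facts about $\mathcal X$, neither of which involves the sample or the kernel.

**Weyl's law** (Chavel, 1984, Ch. I). The $j$th eigenvalue of the Laplacian of $\mathcal X$, with Neumann conditions if there is a boundary, is asymptotic to a positive multiple of $j^{2/p}$. Hence there is a constant $J_*$ with the following property. If $J\ge J_*$ and $v\in H^1(\mathcal X)$ is orthogonal, with respect to volume, to the first $J$ Laplace eigenfunctions, then

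$$\|v\|_P^2\lesssim J^{-2/p}\|\nabla v\|_P^2.\tag{2}$$

**The pointwise Sobolev inequality** (Hajłasz, 1996, Theorem 1). For each $g\in H^1(\mathcal X)$ there is a function $G\ge|g|$ such that, for $x,y$ outside a null set,

$$|g(x)-g(y)|\le|x-y|\big(G(x)+G(y)\big),\qquad \|G\|_P^2\lesssim\|g\|_P^2+\|\nabla g\|_P^2.\tag{3}$$

The cited theorem gives (3) on Euclidean balls and half-balls. To pass to $\mathcal X$, cover it by finitely many bi-Lipschitz charts of these shapes, and sum the resulting functions $G$, each extended by zero. Then add $(1+1/r)|g|$, where $r$ is a Lebesgue number of the cover, to handle pairs that share no chart.

**Lemma 1** (Kernel moments). *With probability tending to one, for all $x\in\mathcal X$, $\mu\in\{P,Q\}$ and $\gamma\in\{1,2,3\}$,*

$$\int K(x,y)^\gamma\,d\mu(y)\asymp h^p,\qquad \int K(x,y)^\gamma|x-y|^2\,d\mu(y)\lesssim\epsilon h^p.$$

*Proof.* Partition $\mathcal X$ into the Voronoi cells of a maximal $h$-separated subset. Each cell contains the points of $\mathcal X$ at distance less than $h/2$ from its center, and has diameter at most $2h$. So each has probability $\asymp h^p$, and there are $O(h^{-p})$ of them. By Chernoff's bound, with probability $1-O(h^{-p}e^{-cNh^p})\to1$, every cell $T$ satisfies $P(T)/2\le Q(T)\le2P(T)$.

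On this event $\mu(B(x,2h))\gtrsim h^p$, which gives the lower bound. Also $\mu(B(x,kh))\le2P(B(x,(k+2)h))\lesssim(kh)^p$ for $k\ge1$. Summing over the shells $(k-1)h\le|x-y|<kh$ gives the upper bounds, because $\sum_k k^{p+2}e^{-(k-1)^2/4}<\infty$. ∎

From now on we work on this event. There $w(x)\asymp w(y)$ and $q(x)\asymp h^pw(x)^2$, so

$$a(x,y)\asymp h^{-p}K(x,y),\qquad s\asymp1.\tag{4}$$

Jensen's inequality and Lemma 1 then give

$$\|Au\|_P^2\le\iint a(x,y)u(y)^2\,dQ(y)\,dP(x)\lesssim\langle u,u\rangle.\tag{5}$$

Define the energy

$$\mathcal E(u)=\langle u,u-Au\rangle=\sum_j(1-\hat\lambda_j)\langle u,\hat\psi_j\rangle^2.$$

Since $s(x)a(x,y)$ is symmetric,

$$\mathcal E(u)=\frac12\iint s(x)a(x,y)\big(u(x)-u(y)\big)^2dQ\,dQ\asymp h^{-p}\iint K(x,y)\big(u(x)-u(y)\big)^2dQ\,dQ.\tag{6}$$

### A.2 Eigenvalues

**Lemma 2.** *There is a constant $c_0>0$ such that $J_0=\lfloor c_0h^{-p}\rfloor<N$ and*

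*(a) $\hat\lambda_J\gtrsim1$ for $J\le J_0$;*

*(b) $1-\hat\lambda_{J+1}\gtrsim\epsilon J^{2/p}$ for $J_*\le J\le J_0$.*

*Proof.* (a) By (4) and Lemma 1, there are constants $c_1,C_1>0$ with

$$\operatorname{tr}A=\int a(x,x)\,dQ\le C_1h^{-p},\qquad \operatorname{tr}A^2=\iint a(x,y)a(y,x)\,dQ\,dQ\ge c_1h^{-p}.$$

Take $c_0=c_1/2$. Since $\operatorname{tr}A^2\le N$, we have $J_0\le N/2$. Since $\operatorname{tr}A^2\le J+\hat\lambda_J\operatorname{tr}A$, we have $\hat\lambda_J\ge c_1/(2C_1)$ for $J\le J_0$.

(b) Let $\pi_x$ be the probability measure proportional to $K(x,y)^3\,dQ(y)$. Its normalizing constant is $\asymp h^p$. For a function $u$ on the sample, let $v(x)$ and $\sigma^2(x)$ be the mean and variance of $u$ under $\pi_x$. By Lemma 1,

$$\langle u,u\rangle\asymp\iint u^2\,d\pi_x\,dP(x)=\|v\|_P^2+\|\sigma\|_P^2.\tag{7}$$

The function $v$ is smooth on $\mathbb R^d$, with gradient

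$$\frac{3}{2\epsilon}\int\big(u(y)-v(x)\big)(y-x)\,d\pi_x(y).$$

Its gradient along $\mathcal X$ is a projection of this vector. Cauchy–Schwarz and Lemma 1 give

$$|\nabla v(x)|^2\lesssim\sigma^2(x)/\epsilon.\tag{8}$$

Next, $|y-y'|^2\le2|x-y|^2+2|x-y'|^2$ implies

$$K(x,y)^3K(x,y')^3\le K(y,y')\,K(x,y).$$

Insert this in $\sigma^2(x)=\frac12\iint(u(y)-u(y'))^2\,d\pi_x(y)\,d\pi_x(y')$ and integrate over $x$. By Lemma 1 and (6),

$$\|\sigma\|_P^2\lesssim h^{-p}\iint K(y,y')\big(u(y)-u(y')\big)^2dQ\,dQ\lesssim\mathcal E(u).\tag{9}$$

The map $u\mapsto v$ is linear. So for some nonzero $u\in\operatorname{span}(\hat\psi_1,\dots,\hat\psi_{J+1})$, the function $v$ satisfies the $J$ orthogonality conditions of (2). For this $u$, combining (2) with (7)–(9) gives

$$\langle u,u\rangle\lesssim\Big(1+\frac1{\epsilon J^{2/p}}\Big)\mathcal E(u)\le\Big(1+\frac1{\epsilon J^{2/p}}\Big)(1-\hat\lambda_{J+1})\langle u,u\rangle.$$

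The claim follows because $\epsilon J^{2/p}\lesssim1$ for $J\le J_0$. ∎

### A.3 Bias

Let $\Pi_Jg=\sum_{j\le J}\langle g,\hat\psi_j\rangle\hat\psi_j$, regarded as a function on $\mathcal X$.

**Lemma 3.** *Let $g$ and $G$ be as in (3), and put $R=\int G^2\,d(P+Q)$. Almost surely,*

$$\|\Pi_Jg-g\|_P^2\lesssim\begin{cases}J^{-2/p}R,&J\le J_0,\\ \epsilon H_JR,&J>J_0.\end{cases}$$

*Proof.* The sample almost surely avoids the null set in (3). For $\mu\in\{P,Q\}$, (3) and Lemma 1 give

$$h^{-p}\iint K(x,y)\big(g(x)-g(y)\big)^2\,dQ(y)\,d\mu(x)\lesssim\epsilon R.$$

Using (6) when $\mu=Q$, and Jensen's inequality with (4) when $\mu=P$, we obtain

$$\mathcal E(g)\lesssim\epsilon R,\qquad\|Ag-g\|_P^2\lesssim\epsilon R.\tag{10}$$

Let $b_j=\langle g,\hat\psi_j\rangle$ and $J\le J_0$. Then

$$\sum_{j>J}b_j^2\lesssim J^{-2/p}R.\tag{11}$$

Indeed, for $J\ge J_*$ the sum is at most $\mathcal E(g)/(1-\hat\lambda_{J+1})$, and Lemma 2(b) applies. For $J<J_*$ it is at most $\langle g,g\rangle\lesssim R$.

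Since $g=\sum_jb_j\hat\psi_j$ on the sample, the Nyström formula gives, on all of $\mathcal X$,

$$\Pi_Jg-Ag=A\Big(\sum_{j\le J}\frac{1-\hat\lambda_j}{\hat\lambda_j}\,b_j\hat\psi_j-\sum_{j>J}b_j\hat\psi_j\Big).$$

By (5) and Lemma 2(a),

$$\|\Pi_Jg-Ag\|_P^2\lesssim\mathcal E(g)+\sum_{j>J}b_j^2.$$

The first case now follows from (10), (11) and $\epsilon\lesssim J^{-2/p}$.

For $J>J_0$, Cauchy–Schwarz and (11) give

$$\|\Pi_Jg-\Pi_{J_0}g\|_P^2\le H_J\sum_{j>J_0}b_j^2\lesssim\epsilon H_JR.$$

Combine this with the first case at $J_0$, noting that $H_J\ge\|\hat\psi_1\|_P^2=1$. ∎

### A.4 Variance

Let $\hat g_i=\sum_{j\le J}\hat\beta_{i,j}\hat\psi_j$.

**Lemma 4.** *For all $i$ and $J$, $\mathbb E\big[\|\hat g_i-\Pi_Jg_i\|_P^2\mid Q\big]\lesssim H_J/n$. If $J\le J_0$, then $H_J\lesssim J$.*

*Proof.* Condition on $Q$. This fixes $s$ and the $\hat\psi_j$, and makes $X_1,\dots,X_N$ a uniformly random ordering of the atoms of $Q$. Fix $x$ and put $u=\sum_{j\le J}\hat\psi_j(x)\hat\psi_j$. Then $\hat g_i(x)$ is the average of

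$$Y_k=\phi_i(Z_k)\,u(X_k)\,s(X_k),\qquad k\le n.$$

Each $Y_k$ has mean $\langle g_i,u\rangle=\Pi_Jg_i(x)$. By Assumption 2 and (4), its second moment is $\lesssim\langle u,u\rangle=\sum_{j\le J}\hat\psi_j(x)^2$.

The responses are independent given the covariates, and the covariates are drawn from $Q$ without replacement. So for $k\ne l$,

$$\operatorname{Cov}(Y_k,Y_l\mid Q)=-\frac{\operatorname{Var}_Q(g_ius)}{N-1}\le0.$$

Hence $\operatorname{Var}(\hat g_i(x)\mid Q)\lesssim n^{-1}\sum_{j\le J}\hat\psi_j(x)^2$. Integrating over $x$ proves the first claim.

For $j\le J_0$, (5) and Lemma 2(a) give $\|\hat\psi_j\|_P=\|A\hat\psi_j\|_P/\hat\lambda_j\lesssim1$, which proves the second. ∎

### A.5 Proofs of the Main Results

*Proof of Theorem 1.* By Assumption 4, $g_i\in H^1(\mathcal X)$, with $\nabla g_i=\int\nabla f(z|\cdot)\phi_i(z)\,dz$. Bessel's inequality and Assumptions 3–4 give

$$\sum_i\big(\|g_i\|_P^2+\|\nabla g_i\|_P^2\big)<\infty.$$

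Let $G_i$ and $R_i$ correspond to $g_i$ as in Lemma 3. By (3), the single function $\Gamma=\sum_iG_i^2$ is $P$-integrable. By the law of large numbers, with probability tending to one,

$$\sum_iR_i=\int\Gamma\,d(P+Q)\le2\int\Gamma\,dP+1.$$

Intersect this event with that of Lemma 1. By Parseval's identity in $z$,

$$L(\hat f_{I,J},f)\le2\sum_{i\le I}\|\hat g_i-\Pi_Jg_i\|_P^2+2\sum_{i\le I}\|\Pi_Jg_i-g_i\|_P^2+\sum_{i>I}\|g_i\|_P^2.$$

Call the first term $V$; Lemma 4 bounds its conditional mean. Lemma 3 bounds the second term. The third is $O(I^{-2\beta})$ by Assumption 3. ∎

*Proof of Corollaries 1 and 2.* Both bandwidths satisfy the hypotheses of Theorem 1. By the conditional Markov inequality, $V=O_P(IJ/n)$ whenever $J\le J_0$ or $H_J=O_P(J)$. The exceptional event has vanishing probability and is absorbed in the $O_P$ term.

For 1(a), put $r_n=(\log n/n)^{2/(p+4)}$. If $J\le J_0$, then $J/n\lesssim n^{-4/(p+4)}\lesssim J^{2(1-1/p)}r_n$. If $J>J_0$, $H_J=O_P(J)$ and $p\ge2$, use Theorem 1(b) and

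$$\epsilon J+IJ/n\lesssim IJr_n\le IJ^{2(1-1/p)}r_n.$$

For 1(b), we have $J=o(n^{1/(p+4)})$, so eventually $J\le J_0$. Both bias terms are of order $n^{-4\beta/D}$. The term $IJ/n$ is smaller, because $2+2\beta p+4\beta<5+10\beta p\le D$.

For 1(c), the condition on $N$ ensures $J\le J_0$. At the stated cutoffs, each of $J^{-2/p}$, $I^{-2\beta}$ and $IJ/n$ is of order $n^{-2\beta/(2\beta+1+p\beta)}$.

For Corollary 2, we have $J\asymp n^{p/(p+2+1/\beta)}$ and $J_0\asymp n^{p/(p+2)}$. So eventually $J\le J_0$, and the same calculation applies. ∎

### A.6 The Cutoff $J$ Cannot Be Arbitrary

This example is not used in the proofs above. Let $X$ and $Z$ be independent and uniform on $[0,1]$, and take the Fourier basis with $\phi_2(z)=\sqrt2\cos2\pi z$. Let $m=0$, $\epsilon\asymp n^{-2/5}$, $I=2$ and $J=n$. The right side of (1) is then $O_P(1)$. We show that the loss tends to infinity in probability.

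Borwein and Erdélyi (1996, 2000) prove that every sum $F(t)=\sum_{k\le n}c_ke^{\alpha_kt}$ with real $c_k,\alpha_k$ satisfies

$$|F'(t)|\le\frac{2n}h\max_{[t-h,t+h]}|F|,\qquad F(t)^2\le\frac{Cn}h\int_{t-h}^{t+h}F^2,\tag{12}$$

with $C$ an absolute constant.

Since $g_2=0$, the loss is at least $\int_0^1\hat g_2^2$. Since $J=n$, we have $\hat g_2(X_k)=\phi_2(Z_k)$ for every $k$. Let $x_0,x_1$ be the closest pair of covariates in $[1/3,2/3]$. With probability tending to one,

$$|x_1-x_0|\le n^{-2}\log n,\qquad|\hat g_2(x_1)-\hat g_2(x_0)|\ge1/\log n.$$

The first inequality is the birthday bound. The second holds because the $\phi_2(Z_k)$ are i.i.d., atomless and independent of the covariates.

Write $\hat g_2=Au$, so that

$$\hat g_2(x)=\frac{\int K(x,y)w(y)u(y)\,dQ(y)}{\int K(x,y)w(y)\,dQ(y)}.$$

Divide numerator and denominator by $K(x,x_0)$ and by a constant. This gives $\hat g_2=F/F_0$, where $F$ and $F_0$ are sums as in (12) and $F_0(x_0)=1$. By Lemma 1, $F_0\asymp1$ within distance $3h$ of $x_0$.

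The first inequality in (12) gives $|F_0(x_1)-1|\lesssim\log n/(nh)=o(1/\log n)$. Therefore $|F(x_1)-F(x_0)|\gtrsim1/\log n$, and $|F'(t)|\gtrsim n^2/\log^2n$ at some $t$ between $x_0$ and $x_1$. Both inequalities in (12) now give

$$\int_0^1\hat g_2^2\gtrsim\int_{t-2h}^{t+2h}F^2\gtrsim\Big(\frac hn\Big)^3F'(t)^2\gtrsim\frac{n^{2/5}}{\log^4n}\longrightarrow\infty.$$

## References

Borwein, P. and Erdélyi, T. (1996). A sharp Bernstein-type inequality for exponential sums. *J. Reine Angew. Math.* 476, 127–141.

Borwein, P. and Erdélyi, T. (2000). Pointwise Remez- and Nikolskii-type inequalities for exponential sums. *Math. Ann.* 316, 39–60.

Burago, D., Ivanov, S. and Kurylev, Y. (2014). A graph discretization of the Laplace–Beltrami operator. *J. Spectr. Theory* 4, 675–714.

Burago, D., Ivanov, S. and Kurylev, Y. (2019). Spectral stability of metric-measure Laplacians. *Israel J. Math.* 232, 125–158.

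Calder, J. and García Trillos, N. (2022). Improved spectral convergence rates for graph Laplacians on ε-graphs and k-NN graphs. *Appl. Comput. Harmon. Anal.* 60, 123–175.

Chavel, I. (1984). *Eigenvalues in Riemannian Geometry*. Academic Press.

Cheng, X. and Wu, N. (2022). Eigen-convergence of Gaussian kernelized graph Laplacian by manifold heat interpolation. *Appl. Comput. Harmon. Anal.* 61. arXiv:2101.09875.

Coifman, R. R. and Lafon, S. (2006). Geometric harmonics: a novel tool for multiscale out-of-sample extension of empirical functions. *Appl. Comput. Harmon. Anal.* 21, 31–52.

Divol, V. (2026). Spectral stability of empirical metric-measure Laplacians. arXiv:2608.23150.

García Trillos, N., Gerlach, M., Hein, M. and Slepčev, D. (2020). Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace–Beltrami operator. *Found. Comput. Math.* 20, 827–887.

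Green, A., Balakrishnan, S. and Tibshirani, R. J. (2023). Minimax optimal regression over Sobolev spaces via Laplacian Eigenmaps on neighbourhood graphs. *Inf. Inference* 12, 2423–2502.

Hajłasz, P. (1996). Sobolev spaces on an arbitrary metric space. *Potential Anal.* 5, 403–415.

Izbicki, R. and Lee, A. B. (2016). Nonparametric conditional density estimation in a high-dimensional regression setting. *J. Comput. Graph. Statist.* 25. arXiv:1604.00540.

Lee, A. B. and Izbicki, R. (2016). A spectral series approach to high-dimensional nonparametric regression. *Electron. J. Stat.* 10, 423–463.

Rosa, P. and Rousseau, J. (2024). Nonparametric regression on random geometric graphs sampled from submanifolds. arXiv:2405.20909.

Shi, Z., Balasubramanian, K. and Polonik, W. (2023). Adaptive and non-adaptive minimax rates for weighted Laplacian-eigenmap based nonparametric regression. arXiv:2311.00140.
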